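# Learning is robust planning: near Bayes-optimal reinforcement learning from arbitrary tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte-Carlo planner can return to any state it has simulated, and it can choose that state after seeing the outcomes. A learner cannot. We determine when this difference matters. Suppose that a planner makes $K$ queries, with arbitrary adaptive resets, and stays correct when its simulator is wrong on an event that no policy reaches with probability above $\eta$. We convert it into a learner that needs $O(KI/\eta)$ ordinary episodes, where $I$ is the description length of the model. Conversely, every sample-efficient learner is such a planner. The conversion gives near Bayes-optimal behavior with a mistake bound that does not depend on the number of states, and whose linear dependence on $K$, $I$ and $1/\eta$ is optimal for efficient agents. It is computationally efficient if the planner also tolerates errors that depend on its own memory. This extra condition cannot be dropped if one-way permutations exist.

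## 1 Introduction

An agent in reinforcement learning (RL) has two jobs: finding out how its environment works, and deciding what to do there. For the second job we have many planners that handle enormous state spaces by sampling a small part of them. It is natural to hope that a planner which knows where to look in a simulator also knows where to look in the world.

Asmuth & Littman (2011) gave this hope a concrete form. They assumed that one planner, **FSSS**, is efficient in every possible underlying model, and they ran it on the agent's beliefs. Their argument for near Bayes-optimality allows a fixed number of discoveries at each state-action pair. The resulting bound therefore grows with the state space, which is the cost that tree search was meant to avoid.

We ask whether the planner's own budget can replace the size of the state space, for any planner. The obstacle is hindsight. By retrying each toss, a planner obtains $n$ heads in a row with about $2n$ queries, while a learner needs $2^n$ episodes. If something useful can be read only after those heads, planning is easy and learning is not.

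We will show that, up to the description length of the model, this is the only statistical obstacle. Call a planner *robust* if it does not rely on what its simulator says about events that are very unlikely under every policy. Then:

- Every robust planner can be simulated without resets, and every learner is a robust planner (Theorem 1 and Corollary 1).
- A robust planner for the underlying models gives near Bayes-optimal behavior in a single stream of experience (Theorem 2).
- The product of search budget, entropy and inverse tolerance in that guarantee cannot be improved (Theorem 3).

The learner runs the planner on its beliefs and acts out one branch of the search in the real environment. The difficulty is that it must commit to the branch step by step, before knowing which branches the planner will pursue.

## 2 Background

We consider Markov Decision Processes (MDPs) with countably many states and rewards, a finite action set $A$, and discount $\gamma$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. We write $H=1/(1-\gamma)$. An *outcome* $y=(r,s')$ in MDP $M$ has law $P_M(\cdot|s,a)$, and the optimal values are $V_M^*$ and $Q_M^*$.

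A *history* $h$ is a list of transitions. As in Asmuth & Littman (2011), the prior $\phi$ is available through a *predictive sampler*. Given $h$ and $(s,a)$, it draws a model from the posterior $\phi|h$ and returns one outcome from that model.

Let $M\sim\phi$, and let $\mathcal F_t$ contain everything the agent has observed or drawn up to its choice of $a_t$. Step $t$ is a *mistake* if

$$E\Big[V_M^*(s_t)-\sum_{k\ge0}\gamma^kr_{t+k}\;\Big|\;\mathcal F_t\Big]>\epsilon .$$

The Bayes-optimal value is at most $E[V^*_M(s_t)|\mathcal F_t]$. So at any other step, both the chosen action and the agent's continuing policy are within $\epsilon$ of Bayes-optimal. A polynomial bound on mistakes thus implies *near Bayes-optimal* behavior.

A *planner* is a randomized algorithm that starts from a root state $s$ and makes $K$ queries. (If it makes fewer, we add dummy queries at the root.) Each query names an action and a *parent*, which is the root or any earlier query. The answer is an outcome of that action in the state reached by the parent. The queries form a tree, whose depth we bound by $d$. Nothing else is assumed about how they are chosen.

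Each query has a *label*, of one of two kinds:

- Its *plain* label is its action.
- Its *full* label is the planner's transcript when the query is issued: the random bits used so far, all earlier queries and answers, and the query itself.

A *path* is a sequence $p=(z_1,y_1,\dots,z_k,y_k)$ of labels and outcomes. A query is made *at* the path formed by its ancestors. A *simulator* is a conditional law $P(y|p,z)$ for the answer to a query with label $z$ at path $p$. Every MDP is a simulator, and $P_M(p)$ denotes the product of its transition probabilities along $p$. A *policy* chooses the next label from the path so far. It may randomize, know $M$, and use unlimited computation.

**Definition.** Let $0<\eta<1$. A set of paths is *$\eta$-rare* in $M$ if every policy, run in $M$ from $s$, passes through it with probability at most $\eta$. A simulator is *$\eta$-faithful* to $M$ if it agrees with $P_M$ at all paths outside an $\eta$-rare set. A planner is *$\eta$-robust* if it meets its specification on all $\eta$-faithful simulators with plain labels. It is *strongly $\eta$-robust* if it does so with full labels.

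An $\eta$-faithful simulator reproduces the trajectory law of every policy to within $\eta$ in total variation (TV). Robustness asks only that such a simulator be good enough. Strong robustness also lets the errors depend on the planner's memory. Section 6.1 shows that many familiar planners have both properties.

We write $D^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. This squared Hellinger distance is convex and is at most $\mathrm{KL}(P\|P')$.

## 3 Related Work

Our method draws on several lines of work, which we describe in turn.

**Bayesian FSSS** (Asmuth & Littman, 2011), or **BFS3**, is the closest predecessor. We keep its simulator and its goal of turning planning efficiency into learning efficiency. Its planner, **FSSS**, is due to Walsh et al. (2010), who combined it with model learners that can report what they do not know.

**Bayesian Exploration Bonus** (Kolter & Ng, 2009) and the variance-based rewards of Sorg et al. (2010) plan in an altered MDP. A planner that is fast on the possible underlying models need not be fast on that MDP. Their bounds also sum over state-action pairs.

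**Posterior sampling** (Strens, 2000) plans only in sampled models. Guarantees for it and its variants in large spaces rest on structural conditions on the model class (Osband & Van Roy, 2014; Agarwal & Zhang, 2022). **Coverability** (Xie et al., 2023; Amortila et al., 2024) is another such condition. The **Decision-Estimation Coefficient** (Foster et al., 2021) characterizes learnability by a minimax quantity, up to the same description-length factor that we pay. Our characterization is in terms of planners, and it builds the exploration policy from the planner's code.

**Local simulators** can be exponentially more powerful than online interaction. With linear optimal values and a gap, compare the lower bound of Wang et al. (2021) with the algorithm of Li et al. (2021). Mhammedi et al. (2024) obtain further guarantees from resets. We know of no earlier general method for removing adaptive resets. Corollary 1 shows that any superpolynomial separation on a model class of at most exponential size must use a planner without inverse-polynomial tolerance.

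**Random continuation** is a technique from cryptography that embeds one live interaction in a simulated computation by rejection sampling (Håstad et al., 2010). Algorithm 2 adapts it to search trees. Following a size-biased branch is familiar from branching processes (Lyons et al., 1995). Lemma 1 is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021), and Lemma 3 is the standard log-loss bound for Bayesian prediction. Using the value of perfect information to direct exploration in model-based RL goes back to Dearden et al. (1999).

## 4 Grafting

Fix a root $s$ and a real history $h$. The *belief simulator* $P_h(y|p,z)$ is the predictive law given $h$ extended by the transitions of $p$. This is the simulator that **BFS3** searches. On impossible histories it returns a fixed outcome.

Run the planner on $P_h$ and choose one of its $K$ queries, $J$, uniformly at random. The *thread* is the sequence of labels and answers from the root down to and including $J$, followed by STOP. By the chain rule, its law is a product of two kinds of conditional probabilities:

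$$\pi(z|p)=\Pr[\text{next symbol is }z\mid\text{thread begins with }p],$$
$$g(y|p,z)=\Pr[\text{next symbol is }y\mid\text{thread begins with }p,z].$$

Where the condition has probability zero, let $\pi$ stop and let $g$ be arbitrary.

In general $g$ differs from $P_h$, because outcomes that attract more search appear in more threads. All of the planner's hindsight is contained in $g$. A *graft* keeps $\pi$ and lets the real environment take the place of $g$. It lasts at most $d$ steps.

> **Algorithm 1:** Graft$(s,h)$
>
> 1. Set $p$ to the empty path.
> 2. Draw $z\sim\pi(\cdot|p)$. If $z$ is STOP, return.
> 3. Take the action of $z$ in the environment and observe $y$.
> 4. Append $(z,y)$ to $p$ and go to 2.

With plain labels, $\pi$ is well defined but may be hard to sample. With full labels we can sample it by rerunning the planner.

> **Algorithm 2:** Next-Label$(p)$
>
> 1. Let $j$ be the last query of $p$, or the root if $p$ is empty.
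> 2. Restore the planner to the last label of $p$, with the last outcome of $p$ as the answer to $j$. If $p$ is empty, start it afresh.
> 3. Run it to completion on $P_h$, and draw $J$ uniformly.
> 4. If $J=j$, return STOP. If $J$ descends from $j$, return the label of the child of $j$ that leads to $J$. Otherwise go to 2.

The thread begins with $p$ exactly when the run extends the restored transcript and $J$ is $j$ or a descendant of $j$. So Algorithm 2 is exact rejection sampling from $\pi(\cdot|p)$. (In our theorems, real outcomes almost surely have positive predictive probability, so the conditioning is legitimate.) Each trial succeeds with probability at least $1/K$, because $J=j$ is accepted. A real step therefore costs at most $K^2$ sampler calls in expectation.

The continuing agent grafts only when knowing the true model would be worth something. Here the planner returns estimates $q\in[0,1]^A$ of the action values, and $\beta=\epsilon/(60H)$.

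> **Algorithm 3:** Act$(s,h)$, at a time $t\ge1$ outside any graft
>
> 1. Draw $\lceil\ln(2(|A|+1)(t+1)^2)/(2\beta^2)\rceil$ independent models from $\phi|h$. Run the planner from $s$ on each, obtaining $q_1,q_2,\dots$
> 2. Let $\bar q(a)$ be the average of $q_i(a)$, and $\bar v$ the average of $\max_aq_i(a)$.
> 3. If $\bar v-\max_a\bar q(a)\le25\beta$, take an action maximizing $\bar q$. Otherwise run Graft$(s,h)$.

The predictive sampler suffices for line 1. Conditioning each answer on all earlier answers of the same run is equivalent to drawing one model and keeping it.

## 5 Near Bayes-optimal behavior

We first show that grafts can stand in for resets, whatever the planner computes. We then use the main step of that proof to bound the mistakes of Algorithm 3. Both results hold for either kind of label, and neither algorithm needs to know $\eta$.

### 5.1 Proof that resets can be removed

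#### 5.1.1 Theorem statement

Consider the following episodic learner. It runs $n$ grafts from $s$, updating its history after each. It then picks $i\in\{1,\dots,n\}$ uniformly and returns the planner's output on $P_{h_i}$, where $h_i$ is the history before graft $i$.

**Theorem 1.** *For every planner, every $\eta\in(0,1)$ and every true MDP $M$ with $\phi(M)>0$, the law of the learner's output is within total variation*

$$5\sqrt{\frac{K\ln(1/\phi(M))}{\eta\,n}}$$

*of a mixture of the planner's output laws on simulators that are $\eta$-faithful to $M$.*

A *task* assigns a set of correct outputs to each MDP. Examples are finding a near-optimal policy, estimating a value and testing a property. A *learner* sees only episodes that start at $s$.

**Corollary 1.** *Fix a finite class $\mathcal M$ of at least two MDPs, and any task.*

1. *If a planner is correct with probability $1-\delta$ on every $\eta$-faithful simulator for every $M\in\mathcal M$, then a learner is correct with probability $1-2\delta$ after $\lceil25K\ln|\mathcal M|/(\eta\delta^2)\rceil$ episodes of length at most $d$. If the planner is strongly robust, each real step takes at most $K$ planner runs in expectation.*
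2. *If a learner is correct with probability $1-\delta$ after $n$ episodes of length at most $d$, then it is a planner with $K=nd$ that is correct with probability $1-2\delta$ on every $(\delta/n)$-faithful simulator, even with full labels.*

Thus learning and robust planning are polynomially equivalent, up to the factor $\ln|\mathcal M|$. Given an efficient predictive sampler, efficient learning and efficient strongly robust planning are equivalent in the same sense.

#### 5.1.2 Proof

First, we compare runs of a planner on two simulators.

**Lemma 1.** *Run a planner on a simulator $P$. Let $D_j^2$ be the squared Hellinger distance between $P$ and another simulator $P'$ at its $j$th query, and let $\sigma=E\sum_jD_j^2$. Then its transcript laws on $P$ and $P'$ are within TV distance $5\sqrt\sigma$.*

*Proof.* In the run on $P$, let $y_j$ be the $j$th answer and put $x_j=\sqrt{P'(y_j)/P(y_j)}-1$, with both laws evaluated at the $j$th query. Given the past, $x_j$ has mean $-D_j^2/2$ and second moment at most $D_j^2$. Put

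$$X=\sum_jx_j,\qquad W=\sum_jx_j^2,\qquad L=\prod_j(1+x_j)\ge0 .$$

Then $EW\le\sigma$. Splitting $X$ into a martingale and its drift gives $E|X|\le\sqrt\sigma+\sigma/2$.

We claim that $1-L\le|X|+4W$. This is immediate if $W\ge1/4$. Otherwise every $|x_j|\le1/2$, so $\ln(1+x_j)\ge x_j-x_j^2$ and $L\ge e^{X-W}\ge1+X-W$.

The likelihood ratio of the transcript is $L^2$. Hence the TV distance is

$$E(1-L^2)_+\le2E(1-L)_+\le2\sqrt\sigma+9\sigma .$$

This is at most $5\sqrt\sigma$ when $\sqrt\sigma\le1/3$. In the remaining case the lemma is trivial. ∎

Second, we show that a graft checks every query except those at a rare set of paths. Define

$$\Delta(M,h)=E\sum_{(p,z)}D^2\big(P_M(\cdot|p,z),P_h(\cdot|p,z)\big),$$

where the sum is over the steps of Graft$(s,h)$ executed in $M$.

**Lemma 2.** *For all $M$, $h$ and $\eta$, there is a simulator $P'$, $\eta$-faithful to $M$, such that the planner's transcript laws on $P_h$ and $P'$ are within TV distance $5\sqrt{K\Delta(M,h)/\eta}$.*

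*Proof.* Let $g(p)$ be the product of the factors $g$ along $p$, and set

$$B=\{p:\ P_M(p)<\eta\,g(p)\}.$$

Let $P'$ equal $P_h$ at paths in $B$, and $P_M$ elsewhere.

To see that $B$ is rare, take any policy $\rho$, and let $\rho(p)$ be the product of its label probabilities along $p$. Let $B_0$ consist of the members of $B$ that have no proper prefix in $B$. The policy passes through $B$ with probability

$$\sum_{p\in B_0}\rho(p)P_M(p)\le\eta\sum_{p\in B_0}\rho(p)g(p)\le\eta .$$

The last sum is at most 1 because its terms are probabilities of disjoint events when $\rho$ is run against $g$. So $P'$ is $\eta$-faithful.

Now let $\nu(p,z)$ be the expected number of queries with label $z$ at path $p$ in the run on $P_h$. Let $\pi(p,z)$ be the product of the factors $\pi$ along $p,z$. Whenever $J$ is such a query, the thread begins with $p,z$. For $p\notin B$ it follows that

$$\frac{\nu(p,z)}K\le\pi(p,z)\,g(p)\le\frac{\pi(p,z)\,P_M(p)}{\eta}.$$

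The last numerator is the probability that the graft, executed in $M$, takes the step $(p,z)$. Since $P_h$ and $P'$ agree on $B$, the quantity $\sigma$ of Lemma 1 satisfies

$$\sigma=\sum_{p\notin B}\sum_z\nu(p,z)\,D^2\big(P_h(\cdot|p,z),P_M(\cdot|p,z)\big)\le\frac K\eta\,\Delta(M,h).\qquad∎$$

Third, the total prediction error is bounded.

**Lemma 3.** *Let $\phi(M)>0$, and let $\hat P_t$ be the predictive law of the $t$th real outcome. However actions are chosen in $M$,*

$$E\sum_tD^2\big(P_M(\cdot|s_t,a_t),\hat P_t\big)\le\ln(1/\phi(M)).$$

*Proof.* Over any bounded number of steps, the left side is at most the expected sum of KL divergences, which equals $E\ln\prod_t\big(P_M(y_t|s_t,a_t)/\hat P_t(y_t)\big)$. The product of the $\hat P_t(y_t)$ is the marginal likelihood, so it is at least $\phi(M)\prod_tP_M(y_t|s_t,a_t)$. Now let the number of steps grow. ∎

*Proof of Theorem 1.* During graft $i$, the predictive law at the real step $(p,z)$ is exactly $P_{h_i}(\cdot|p,z)$. Lemma 3 therefore gives $\sum_iE\,\Delta(M,h_i)\le\ln(1/\phi(M))$. Apply Lemma 2 for each $i$ and $h_i$, average, and use the concavity of the square root. ∎

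*Proof of Corollary 1.* Part 1 is Theorem 1 with the uniform prior, together with Algorithm 2. For part 2, each episode of the learner, given the earlier ones, is a run of a policy. So in $M$ the learner meets a given $(\delta/n)$-rare set with probability at most $\delta$. Its runs on $M$ and on the faithful simulator can be coupled to agree until then. ∎

### 5.2 Proof of near Bayes-optimality

#### 5.2.1 Theorem statement

**Theorem 2.** *Let $0<\epsilon\le1$ and $\beta=\epsilon/(60H)$. If:*

1. *the prior is discrete with entropy $I$, and*
2. *for every $M$ in its support, every root $s$ and every simulator $\eta$-faithful to $M$, the planner's output satisfies $E\|q-Q^*_M(s,\cdot)\|_\infty\le\beta$,*

*then the expected number of mistakes of Algorithm 3 over its infinite lifetime is at most*

$$\frac{2(d+H)}{\epsilon}\Big(1+\frac{625\,K\,I}{\beta\,\eta}\Big).$$

*If Condition 2 holds with full labels, step $t$ can be computed with $O\big(K^2+K\beta^{-2}\ln(|A|(t+1))\big)$ sampler calls in expectation.*

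The environment is never restarted, and no state need ever be visited twice. We also do not assume that the posterior converges at individual state-action pairs.

#### 5.2.2 Proof

First, we show that the test in Algorithm 3 is reliable. Then we show that each graft it triggers has a large expected prediction error. Finally, we charge mistakes to grafts.

At a test, let $E_h$ denote expectation over $M\sim\phi|h$. The value of perfect information is

$$v=\min_aE_h\big[V^*_M(s)-Q^*_M(s,a)\big].$$

Call the test *accurate* if $\bar v$ is within $2\beta$ of $E_hV_M^*(s)$ and each $\bar q(a)$ is within $2\beta$ of $E_hQ^*_M(s,a)$. An exact simulator is faithful, so each of these averages has bias at most $\beta$. By Hoeffding's inequality, a test at time $t$ is inaccurate with probability at most $(t+1)^{-2}$. The expected number of inaccurate tests is thus below 1.

After an accurate test, a greedy action has $E_h[V_M^*(s)-Q_M^*(s,a)]\le29\beta$, and a graft starts only if $v>21\beta$.

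Next, call $M$ *close* if $\Delta(M,h)\le\eta/(625K)$. For such an $M$, the distance in Lemma 2 is at most $1/5$. On the faithful simulator of that lemma, Markov's inequality puts $q$ within $5\beta$ of $Q_M^*(s,\cdot)$ with probability at least $4/5$. On $P_h$, the same event then has probability at least $3/5$.

The run on $P_h$ does not depend on $M$, and any two events of probability $3/5$ intersect. So the action values of any two close models are within $10\beta$ of each other. An optimal action for one close model therefore loses at most $20\beta$ in every close model, which gives

$$v\le20\beta+\Pr_h[M\text{ is not close}].$$

This also holds, trivially, if no model is close. When $v>21\beta$, we conclude that $E_h\Delta(M,h)\ge1/c$, where $c=625K/(\beta\eta)$.

Let $N$ count the grafts that follow accurate tests. The agent's own random draws are independent of $M$ given the history. So each of these grafts contributes at least $1/c$, in conditional expectation, to the sum in Lemma 3. Averaging that lemma over $M\sim\phi$ gives $EN\le cI$.

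Finally, *mark* every step that belongs to a graft or has an inaccurate test. Let $\tau_t$ be the first marked step at or after $t$, possibly infinite. Whether step $u$ is marked is determined by $\mathcal F_u$. At an unmarked step,

$$E\big[V^*_M(s_u)-r_u-\gamma V_M^*(s_{u+1})\mid\mathcal F_u\big]\le29\beta .$$

Multiply by $\gamma^{u-t}$ and sum over $t\le u<\tau_t$. Since values are at most 1 and rewards are nonnegative,

$$E\Big[V_M^*(s_t)-\sum_{k\ge0}\gamma^kr_{t+k}\;\Big|\;\mathcal F_t\Big]\le29\beta H+E[\gamma^{\tau_t-t}|\mathcal F_t].$$

As $29\beta H<\epsilon/2$, step $t$ is a mistake with probability at most $(2/\epsilon)E\gamma^{\tau_t-t}$.

Each counted graft and each inaccurate test marks at most $d$ consecutive steps. The unmarked steps just before them contribute at most $H$ to $\sum_t\gamma^{\tau_t-t}$. So this sum has expectation at most $(d+H)(1+cI)$, which proves the mistake bound. The computational bound follows from Section 4. ∎

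**Continuous priors.** Suppose that each state-action pair draws its outcome from one of finitely many unknown probability tables, through a known assignment and a known one-to-one relabeling. Let the tables have $Z$ entries in all. Then Theorem 2 holds for any prior on the tables, with $I$ replaced by $O(Z\ln(dcZ))$.

To see this, let $\tilde P_t$ be Laplace's rule, trained only on the counted grafts. Its log-loss regret on any $n$ steps is at most $Z\ln(1+n)$. Given the past, $\hat P_t$ is the mean of $P_M$. The triangle inequality and convexity then give

$$E\,D^2(P_M,\hat P_t)\le4E\,D^2(P_M,\tilde P_t)\le4E\,\mathrm{KL}(P_M\|\tilde P_t).$$

Summing over the first $n$ counted grafts and using Jensen's inequality, $x=E\min(N,n)$ satisfies $x\le4cZ\ln(1+dx)$. Hence $EN=O(cZ\ln(dcZ))$.

This covers the **FDM** and **Factored-Object** priors used by Asmuth & Littman (2011). For the latter, $Z$ does not depend on the number of objects.

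## 6 Examples

We first show that several kinds of search are robust. We then give two domains that mark the limits of the theorems.

### 6.1 Robust planners

Runs on $M$ and on a faithful simulator can be coupled until a query is made in the rare set. If that has probability at most $\delta$ in the run on $M$, then the planner's failure probability and expected error each grow by at most $\delta$.

Call a path *$(k,w)$-likely* if, after deleting at most $k$ steps, its remaining transition probabilities have product at least $w$.

**Proposition 1.** *Let $B$ be $\eta$-rare, with either kind of label, and run a planner on $M$.*

1. *If $\eta<w(\delta/K)^k$, then with probability at least $1-\delta$ no query is made at a $(k,w)$-likely path in $B$.*
2. *Suppose that the root has weight 1 and each query receives a weight of at least $w$ when issued. Suppose also that, given the transcript through a node's answer (the empty transcript for the root), the expected total weight of its children is at most its own weight. Then a query is made in $B$ with probability at most $d\eta/w$.*

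*Proof.* Let $f(p)$ be the supremum over policies of the probability that a trajectory continuing from $p$ in $M$ has a prefix in $B$. Then $f\le\eta$ at the root and $f=1$ on $B$. For all $p$ and $z$,

$$\sum_yP_M(y|p,z)f(p,z,y)\le f(p).$$

For part 1, an answer of probability $u$ multiplies $f$ by at most $1/u$. By Markov's inequality and a union bound, with probability $1-\delta$ no answer multiplies $f$ by more than $K/\delta$. Every $(k,w)$-likely path in the tree then has $f\le\eta(K/\delta)^k/w<1$.

For part 2, sum weight times $f$ over the answered queries at a given depth. The displayed inequality and the assumption on weights show that the expectation of this sum does not increase with depth. It is therefore at most $\eta$. A path in $B$ contributes at least $w$, and there are at most $d$ depths. ∎

Part 1 with $k=0$ covers every planner on deterministic MDPs, such as the underlying models of Wumpus World. It also covers every search confined to paths of probability at least $w$.

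Part 2 covers any planner that runs $n$ rollouts from the root, with $w=1/n$, and full sparse-sampling trees, with $w\ge1/K$. It also covers particle searches that split and kill branches while keeping unbiased weights bounded below by $w$. These may use hindsight at every depth.

**FSSS** draws $C$ outcomes per action at each node it expands. Suppose that we stop it from expanding a node when the product of the empirical frequencies along its path is below $w$. Take $\sqrt C\ge c_0d^2\ln(2K/\delta)$, for a large enough absolute constant $c_0$.

Condition on any one sample, apply a Chernoff bound to its $C-1$ siblings, and take a union bound over the $K$ samples. With probability $1-\delta$, every outcome seen at least $\sqrt C$ times then has frequency at most $1+1/d$ times its probability. An expanded path contains at most $k=\lceil2\ln(1/w)/\ln C\rceil$ other outcomes, so it is $(k,w/e)$-likely. Part 1 now shows that this version of **FSSS** is strongly robust wherever it is accurate, at an added error of $2\delta$. Its tolerance is inverse polynomial when $C\ge w^{-\Omega(1)}$.

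### 6.2 A domain where the bound is tight

Take positive integers $n,m,b,\ell$ with $m2^{b+\ell}\le2^n$, and let $H=n$. Each *context* $i\le m$ has a key $u_i\in\{0,1\}^b$ and an answer $v_i\in\{0,1\}^n$. Under the prior these are independent and uniform, so $I=m(n+b)\ln2$. The prior $\phi_x$ also contains a fixed password $x\in\{0,1\}^n$.

The actions are 0, 1 and *consult*. Every step pays $1-\gamma$ unless stated otherwise, and the state records the progress of the current cycle.

1. The agent types $n$ bits, and a uniformly random context $i$ is drawn. If the bits equal $x$, the state displays $v_i$.
2. The agent types $n$ more bits. The last step pays 0 unless they equal $v_i$. The cycle then ends.
3. At any step of stage 2 the agent may instead consult, which pays 0. Then $\ell$ fair coins are tossed, one per step, and the agent types $b$ bits. If all coins are heads and the bits equal $u_i$, the next state displays $v_i$. The cycle then ends.

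Outside stage 2, consulting acts as 0. Displays do not affect the dynamics. Put $\epsilon=1/(100n)$ and $T=\lfloor m2^{b+\ell}/64\rfloor$.

**Theorem 3.** *A single planner with $K=O(b2^b+\ell+\ln n)$ and $d=1+\ell+b$ satisfies Condition 2 of Theorem 2 for every $\phi_x$, with full labels and $\eta=2^{-\ell-1}$.*

*Consider any agent that knows this family, accesses its prior through the predictive sampler, and submits at most $2^{n-3}$ distinct state-action pairs to it during the first $T$ cycles. For some $x$, with probability at least $1/2$, it takes at least $T$ actions that are not within $\epsilon$ of Bayes-optimal.*

*Proof.* Outside stage 2, all optimal action values equal 1. In stage 2 they are determined by $v_i$. There the planner consults, retries each coin until it shows heads, and tries every key. A budget of $\lceil4\ell+8\ln(1/\beta)\rceil$ tosses fails with probability at most $\beta$. Every path it queries has probability at least $2^{-\ell}>\eta$, so none lies in an $\eta$-rare set.

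For the lower bound, let $\phi_\varnothing$ be the prior with no password. Runs under $\phi_x$ and $\phi_\varnothing$ can be coupled until the agent executes or submits a pair that completes $x$. In $T$ cycles under $\phi_\varnothing$, it tests at most $2^{n-3}+T$ strings. So for some $x$ the coupling fails with probability at most $9/64$.

Work under $\phi_\varnothing$. Call a context *worn* if its key has been found, or if it has had $2^{b-1}$ all-heads consultations. An all-heads consultation of an unworn context finds the key with conditional probability at most $2^{1-b}$. The expected number of all-heads consultations is at most $T2^{-\ell}$. So the expected number of worn contexts is at most $2\cdot2^{1-b}T2^{-\ell}\le m/16$. With probability at least $7/8$, fewer than half are worn.

The chance of ever typing an undisplayed answer correctly in these cycles is at most $T/(2^n-T)\le1/63$. The three failure probabilities sum to less than $1/2$.

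Suppose that none of these failures occurs. In each cycle, consider the step at which the agent first departs from $x$. The Bayes-optimal value under $\phi_x$ at that step is 1.

After the departure, the next context has an undisplayed answer with probability at least $1/2$, and that answer is uniform over at least two strings. Any policy must then either consult or guess wrongly with probability at least $1/2$. So it forgoes a reward of $1/n$ within $2n$ steps with probability at least $1/4$. The departure costs at least $\gamma^{2n}/(4n)\ge1/(64n)>\epsilon$. ∎

In this domain the bound of Theorem 2 is $m2^{b+\ell}\,\mathrm{poly}(H)$. The parameters $m$, $2^b$ and $2^\ell$ can be varied independently up to exponential size, so the exponents of $I$, $K$ and $1/\eta$ are all optimal. Giving the agent any subexponential amount of extra computation does not change this.

Taking $m=b=1$ and $\ell=n-1$ shows that robustness cannot be omitted. The planner's budget and the entropy are then both $O(n)$, and the number of mistakes is exponential.

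### 6.3 A domain that separates the two kinds of robustness

**Proposition 2.** *If one-way permutations exist, there is a task on a class of two MDPs with the following properties. The class has a polynomial-time predictive sampler. A polynomial-time planner succeeds with probability at least $1-\eta-e^{-n}$ on every $\eta$-faithful simulator with plain labels. No polynomial-time learner has non-negligible advantage over guessing.*

*Proof.* Let $F$ be a one-way permutation of $\{0,1\}^n$. In both $M_0$ and $M_1$, $n$ fair coins are tossed, one per step, and the agent then types $u\in\{0,1\}^n$. If $F(u)$ equals the coins, the final state displays the index of the model. The task is to output this index. Predictive sampling only requires evaluating $F$.

The planner draws $u$ uniformly, retries each coin until it matches $F(u)$, and types $u$. A budget of $8n$ tosses fails with probability at most $e^{-n}$. Every path it queries is a prefix of the trajectory $(F(u),u)$. That trajectory has the law of an episode of the policy that inverts $F$, so it meets an $\eta$-rare set with probability at most $\eta$.

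A learner's view is independent of the index until it types a preimage of an episode's fresh coins. If that happened with non-negligible probability, we could invert $F$ by planting a challenge as the coins of a random episode. ∎

## 7 Concluding Remarks

Asmuth and Littman asked for an efficient planner to be enough for near Bayes-optimal learning. In large state spaces this is false for planners in general and true for strongly robust ones. The price is the search budget times the description length, divided by the tolerance. For episodic tasks, the existence of a robust planner is also necessary.

The results have limits. Like **BFS3**, our efficient algorithms assume an exact predictive sampler, which can be expensive for rich priors. We have not optimized the powers of $H$ and $\epsilon$. In stochastic domains we have shown **FSSS** to be robust only after adding a cutoff, which can reduce its accuracy when many unlikely paths merge. Finally, the factor $\ln|\mathcal M|$ charges for the whole model, so resets may still help when only a value function is simple to describe.

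For model-based learning, the practical consequence is that a robust planner does not need a separately designed exploration rule. The way it spreads its queries over the search tree already is one.
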